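# Convergence of the Iterates of Inexact Spectral Projected Gradient Methods on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit points of the Inexact Spectral Projected Gradient method (ISPG) of Birgin, Martínez and Raydan are known to be stationary. We ask whether the iterates converge when the objective is convex, with a bounded level set and a $\nu$-Hölder gradient, and whether inexactness affects the answer. They converge on every closed convex set if $\nu\ge 1/\sqrt5$, and on every polyhedron if $\nu\ge\nu_*=(\sqrt{17}-1)/8$. The inner solver may be Dykstra's algorithm or any other method that supplies dual bounds. For this class of solvers $\nu_*$ is optimal: for each smaller exponent, the usual parameters and a long enough line search memory, there is a run on a polyhedron that does not converge. That run uses specially chosen dual bounds and backtracking factors. With exact projections, or with one additional test in the inner loop, $\nu\ge1/3$ suffices on every closed convex set. The relative accuracy condition of the original analysis does not by itself guarantee convergence for any $\nu<1$.

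**Key words:** Convex constrained optimization, inexact projections, nonmonotone line search, Hölder gradient, Dykstra's algorithm.

**AMS Subject Classification:** 49M37, 65K05, 90C25.

## 1 Introduction

Our subject is the convex program

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega, \tag{1}$$

with $\Omega\subset\mathbb R^n$ closed and convex. The function $f$ is convex and continuously differentiable on an open convex set $U\supset\Omega$. We say that $f$ has *exponent* $\nu\in(0,1]$ if $g=\nabla f$ is $\nu$-Hölder continuous on compact subsets of $U$.

The Spectral Projected Gradient method (SPG) [2] combines the steplength of Barzilai and Borwein [1] with the nonmonotone line search of Grippo, Lampariello and Lucidi [8]. Birgin, Martínez and Raydan [3] extended it to inexact projections in two stages. Their model algorithm asks only that each direction achieve a fixed fraction $\eta$ of the optimal value of a quadratic subproblem. Their implementation, ISPG, meets this requirement by running Dykstra's algorithm [6], pulling its possibly infeasible iterate back towards the current point, and comparing the result with a lower bound. They prove that all limit points are stationary.

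If (1) has several solutions, this does not say that the iterates converge. With exact projections and a monotone search they do, for every continuous gradient [10]. Bonettini, Loris, Porta and Prato [5] extended that result to inexact steps, using a monotone search and a different error criterion. Ferreira, Lemes and Prudente [7] allow nonmonotone searches. They obtain stationarity under the criterion of [3], but for convergence of the whole sequence they use a stricter criterion and assume that the increases permitted by the search are summable. For the search of [8], summability is the main difficulty. Other results for this search [12] rest on the Kurdyka-Łojasiewicz inequality, which smooth convex functions need not satisfy [4]. We know of no previous theorem on the convergence of the ISPG iterates for general convex objectives.

We ask how much smoothness makes the iterates converge, and whether inexact projections need more of it than exact ones. We call a direction *certified* if it comes from the stopping test and the pull-back of ISPG, applied to any dual bound for the subproblem. Put

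$$\nu_*=\frac{\sqrt{17}-1}{8}=0.390\ldots,$$

the positive root of $4\nu^2+\nu=1$. For problems with a bounded level set we prove the following.

- With certified directions, and in particular for ISPG, the iterates converge if $\nu\ge1/\sqrt5=0.447\ldots$.
- On polyhedra, all runs with certified directions converge, for all choices of the parameters, if and only if $\nu\ge\nu_*$.
- If the pull-back factors stay away from zero, $\nu\ge1/3$ suffices on every closed convex set. This covers SPG, and it can be enforced in ISPG.
- Under the model criterion alone, convergence can fail for every $\nu<1$ and every $\eta<1$.

Thus inexactness strictly increases the smoothness required, and the implementation in [3] has a convergence property that its model lacks. The negative results use the freedom that the algorithms leave in the directions and in the backtracking factors. We do not claim that Dykstra's algorithm produces those directions.

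Section 2 describes the algorithms and shows that ISPG generates certified directions. Section 3 proves the convergence results and Section 4 constructs the runs that do not converge. Section 5 lists what remains unsettled.

## 2 The model algorithm and its inexact projections

The norm $\|\cdot\|$ is Euclidean, $f_k=f(x_k)$ and $g_k=g(x_k)$. The following is Algorithm 2.1 of [3] with scalar metrics.

**Algorithm 2.1: Model algorithm**

Fix $\eta\in(0,1]$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, $0<\lambda_{\min}\le\lambda_{\max}$, an integer $M\ge1$ and $x_0\in\Omega$.

**Step 1.** *Direction.* Take $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$. Let $\bar d_k$ minimize $Q_k(d)=\|d\|^2/(2\lambda_k)+g_k^Td$ on $\Omega-x_k$. Find $d_k\in\Omega-x_k$ with

$$Q_k(d_k)\le\eta\,Q_k(\bar d_k). \tag{2}$$

Stop if $d_k=0$.

**Step 2.** *Steplength.* Let $V_k=\max\{f_i\mid \max(0,k-M+1)\le i\le k\}$. Starting from $\alpha=1$, replace $\alpha$ by any number in $[\sigma_1\alpha,\sigma_2\alpha]$ until

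$$f(x_k+\alpha d_k)\le V_k+\gamma\alpha g_k^Td_k. \tag{3}$$

Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$.

A *run* is an infinite sequence generated in this way. All results below, positive and negative, hold for every rule that selects $\lambda_k$, including the safeguarded spectral rule. Since $f$ is convex, Theorem 2.1 of [3] gives the following.

**Theorem 2.1 (Birgin, Martínez and Raydan [3]).** *If $\{x\in\Omega\mid f(x)\le f_0\}$ is bounded, every limit point of a run solves (1).*

A pair $(\hat d,a)\in\mathbb R^n\times\mathbb R$ is a *certificate* at iteration $k$ if

$$Q_k(d)\ge a+\frac{\|d-\hat d\|^2}{2\lambda_k}\quad\text{for all } d\in\Omega-x_k. \tag{4}$$

Certificates are what a dual method produces. Subtract from $Q_k$ an affine function that is nonnegative on $\Omega-x_k$. The unconstrained minimizer and the minimum value of the resulting Lagrangian form a certificate. The point $x_k+\hat d$ need not be feasible.

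**Algorithm 2.2: Certified direction**

Fix $\beta,\eta'\in(0,1]$ and let $\eta=\beta\eta'$.

**Step 1.** Find a certificate $(\hat d_k,a_k)$ such that, with $\alpha_{\max}=\sup\{\alpha\ge0\mid x_k+\alpha\hat d_k\in\Omega\}$,

$$Q_k(\min\{1,\alpha_{\max}\}\,\hat d_k)\le\eta'a_k. \tag{5}$$

**Step 2.** Set $\omega_k=\min\{1,\beta\alpha_{\max}\}$ and $d_k=\omega_k\hat d_k$.

SPG is the case $\beta=\eta'=1$ and $(\hat d_k,a_k)=(\bar d_k,Q_k(\bar d_k))$, in which $\omega_k=1$.

ISPG takes $\beta,\eta'<1$ and $\Omega=\bigcap_{i=1}^N\Omega_i$. It runs Dykstra's recursion

$$y_0^\ell=y_N^{\ell-1},\qquad y_i^\ell=P_{\Omega_i}(y_{i-1}^\ell-z_i^{\ell-1}),\qquad z_i^\ell=y_i^\ell-y_{i-1}^\ell+z_i^{\ell-1}$$

from $y_N^0=y^0=x_k-\lambda_kg_k$ and $z_i^0=0$, and it accumulates

$$c_\ell=\sum_{m=1}^{\ell}\sum_{i=1}^N\|y_{i-1}^m-y_i^m\|^2+2\sum_{m=1}^{\ell-1}\sum_{i=1}^N(z_i^m)^T(y_i^{m+1}-y_i^m).$$

It applies Step 2 as soon as the pair in the next lemma satisfies (5).

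**Lemma 2.1.** *For every $\ell\ge0$, the pair $\hat d=y_N^\ell-x_k$, $a=(c_\ell-\|\lambda_kg_k\|^2)/(2\lambda_k)$ is a certificate.*

**Proof.** Since $y_i^m-y_{i-1}^m=z_i^m-z_i^{m-1}$, we have for every $x$

$$\|y_{i-1}^m-x\|^2=\|y_i^m-x\|^2+\|y_{i-1}^m-y_i^m\|^2+2(z_i^m-z_i^{m-1})^T(x-y_i^m).$$

Adding over $i$ and $m$, and summing by parts in $m$, gives

$$\|y^0-x\|^2=\|y_N^\ell-x\|^2+c_\ell+2\sum_{i=1}^N(z_i^\ell)^T(x-y_i^\ell).$$

The last sum is nonnegative for $x\in\Omega$, because $-z_i^\ell$ is normal to $\Omega_i$ at $y_i^\ell$. Take $x=x_k+d$ and use $\|y^0-x_k-d\|^2=2\lambda_kQ_k(d)+\|\lambda_kg_k\|^2$. □

**Remark.** This identity is due to Boyle and Dykstra [6]. In [3] it is used only at $x=P_\Omega(y^0)$, and its first term is discarded. That a dual bound carries more information than a bound on the optimal value is known from inexact proximal methods [13, 5]. The next lemma shows that this information survives the pull-back.

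**Lemma 2.2.** *A certified direction is feasible and satisfies (2). With $q_k=-g_k^Td_k$,*

$$-Q_k(\bar d_k)\le -a_k\le q_k/\eta,\qquad \|\hat d_k\|^2\le2\lambda_kq_k/\eta. \tag{6}$$

*Moreover, if $x_*$ solves (1), $p_k=\alpha_kq_k$ and $t_k=\alpha_k\omega_k$, then*

$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-2\lambda_kt_k(f_k-f(x_*))+2\lambda_kp_k/\eta. \tag{7}$$

**Proof.** By (4), $a_k\le Q_k(\bar d_k)$ and $\|\hat d_k\|^2\le-2\lambda_ka_k$. The direction $d_k$ is the vector tested in (5) times a factor in $[\beta,1]$. So it is feasible and, by the convexity of $Q_k$,
$$-q_k\le Q_k(d_k)\le\eta a_k.$$
This proves (2) and (6). Taking $d=x_*-x_k$ in (4) and using the convexity of $f$, we get

$$\|x_k+\hat d_k-x_*\|^2\le\|x_k-x_*\|^2-2\lambda_k(f_k-f(x_*))+2\lambda_kq_k/\eta.$$

Since $x_{k+1}=(1-t_k)x_k+t_k(x_k+\hat d_k)$ and $t_k\le\alpha_k\le1$, (7) follows. □

## 3 Convergence of the whole sequence

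**Theorem 3.1.** *Let $f$ be convex with exponent $\nu$, and let $\{x\in\Omega\mid f(x)\le f_0\}$ be bounded. A run of Algorithm 2.1 with certified directions converges to a solution of (1) in each of the following cases:*

*(a) $\nu\ge1/\sqrt5$;*

*(b) $\nu\ge\nu_*$ and $\Omega$ is a polyhedron;*

*(c) $\nu\ge1/3$ and $\inf_k\omega_k>0$.*

In view of (7), the task is to prove $\sum p_k<\infty$. For $M=1$ this follows at once from (3), with no Hölder condition. For $M>1$, the decrease of $V_k$ controls only one $p_k$ in each block of $M$ iterations. The following lemmas control the others.

We may assume that $1/3\le\nu<1$ and that the optimal value is zero. By (3) and Theorem 2.1, $V_k$ is positive, nonincreasing and tends to zero. The letters $c$ and $C$ denote positive constants independent of $k$ and of the level $v$ introduced below.

By (2), $\|d_k\|\le2\lambda_k\|g_k\|$. Hence all the points $x_k$ and $x_k+d_k$ lie in a compact convex set $\Omega_0\subset\Omega$. On a convex neighbourhood of $\Omega_0$ there is a constant $L$ such that

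$$f(y)\le f(x)+g(x)^T(y-x)+L\|y-x\|^{1+\nu}. \tag{8}$$

We write $s_k=x_{k+1}-x_k$ and $e=(1+\nu)/(2\nu)\in(1,2]$.

**Lemma 3.1.** *For all $k$ and all $x\in\Omega$,*

$$g_k^T(x_k-x)\le C\big(q_k+\sqrt{q_k}\,\|x_k-x\|\big), \tag{9}$$

$$\|s_k\|\le Ct_k\sqrt{q_k},\qquad \|s_k\|^2\le Ct_kp_k,\qquad f_{k+1}-f_k\le L\|s_k\|^{1+\nu}, \tag{10}$$

$$p_k\ge c\,q_k^{\,e}. \tag{11}$$

**Proof.** By (4), $g_k^Td\ge a_k-\hat d_k^Td/\lambda_k$ on $\Omega-x_k$. Together with (6), this gives (9). The bounds (10) follow from $s_k=t_k\hat d_k$, $t_k\le\alpha_k$, (6) and (8).

If $\alpha_k=1$, (11) holds because $q_k$ is bounded. Otherwise some $\alpha\le\min\{1,\alpha_k/\sigma_1\}$ was rejected. Since $V_k\ge f_k$, (8) gives $(1-\gamma)\alpha q_k<L(\alpha\|d_k\|)^{1+\nu}$. As $\|d_k\|^2\le Cq_k$, we obtain $\alpha_k\ge cq_k^{\,e-1}$. □

The map $\Psi(x)=1/2+x/(1+\nu)$ fixes $e$ and sends every $x<e$ into $(x,e)$. Since $1<2/(1+\nu)<e$, the $M$-fold iterate $e'=\Psi^M(2/(1+\nu))$ lies in $(1,e)$. We can therefore fix $\kappa\in(0,\nu/2)$ with

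$$(1-\kappa)\frac{e'}{e'-1}\ge(1+3\kappa)\frac{e}{e-1}. \tag{12}$$

We study one level of $V_k$ at a time. For small $v>0$ define

$$I=\{k\mid v/2<V_k\le v\},\qquad H_k=V_k-f_{k+1},\qquad S=\sum_{k\in I}H_k,\qquad \rho=v^{(1+3\kappa)/(e-1)}.$$

The set $I$ is a finite interval of integers, $\gamma p_k\le H_k\le v$ on $I$, and $\rho\le v^{1+3\kappa}$. Put $\delta_k=V_k-V_{k+M}$. We call $k\in I$ *exceptional* if $k+M\in I$ and

$$H_k>v^\kappa\Big(\frac{\delta_k}{v}+v\sum_{i=k}^{k+M-1}t_i\Big). \tag{13}$$

In this section $o(\cdot)$ refers to $v\to0$, uniformly in $k$.

**Lemma 3.2.** *We have*

$$\sum_{k\in I}(vt_k+p_k)\le C(1+S), \tag{14}$$

*and the indices that are not exceptional contribute at most $Cv^\kappa(1+S)$ to $S$.*

**Proof.** Clearly $\sum_Ip_k\le S/\gamma$, so adding (7) over $I$ gives $\sum_It_kf_k\le C(1+S)$. For every $k\in I$ except the first, $v/2<V_k\le f_k+H_{k-1}$ with $k-1\in I$. Multiplying by $t_k\le1$ and adding proves (14).

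The last $M$ indices of $I$ contribute at most $Mv$ to $S$. Over the other indices, $\sum\delta_k\le Mv$ by telescoping. The second claim now follows from (14) and the failure of (13). □

**Lemma 3.3.** *Let $v$ be small, let $k$ be exceptional and put $h_i=V_k-f_i$. There is $j$ with $k<j<k+M$ such that $H=\max_{k<i\le j}h_i$ satisfies*

$$H_k\le H\le C\rho,\qquad q_j\le C\rho,\qquad h_j=o(H). \tag{15}$$

*Moreover, for $k<i\le j$,*

$$\gamma p_i\le h_{i+1}\le H,\qquad \|s_i\|\le Cv^{-(1+\kappa)/2}H,\qquad \sqrt\rho\,\|x_i-x_j\|=o(H). \tag{16}$$

**Proof.** Choose $j$ with $k\le j<k+M$ and $f_{j+1}=V_{k+M}$, so that $h_{j+1}=\delta_k$. By (13), $\delta_k<v^{1-\kappa}H_k$. Since $h_{k+1}=H_k$, we have $j>k$ and $H_k\le H\le v$. By (3), $\gamma p_i\le h_{i+1}$ for $i\ge k$. By (13), $t_i\le v^{-1-\kappa}H$ for $k\le i\le j$. Now (16) follows from (10) and $\rho\le v^{1+3\kappa}$.

For the step $j$ we have $p_j\le v^{1-\kappa}H/\gamma$, so $\|s_j\|\le Cv^{-\kappa}H$. Therefore

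$$h_j\le\delta_k+L\|s_j\|^{1+\nu}\le\big(v^{1-\kappa}+Cv^{\nu-2\kappa}\big)H=o(H).$$

Let $h_b=H$, with $k<b\le j$. By (10), the points $x_{k+1},\dots,x_j$ are within $C\sqrt H$ of each other. If $k<i\le j$ and $h_i\le H/2$, then convexity and (9) give

$$H/2\le f_i-f_b\le C(q_i+\sqrt{q_iH}),\qquad\text{and so}\qquad q_i\ge cH. \tag{17}$$

Next let $b\le i\le j$ and suppose that $h_{i+1}<h_i/2$. By (10),
$$\|s_i\|\ge ch_i^{1/(1+\nu)},\qquad h_{i+1}\ge\gamma p_i\ge c\sqrt{q_i}\,\|s_i\|\ge c\|s_i\|^2.$$
If $h_i>H/2$, this gives $h_{i+1}\ge cH^{2/(1+\nu)}$. If $h_i\le H/2$, (17) gives $h_{i+1}\ge cH^{1/2}h_i^{1/(1+\nu)}$. Thus, for all $b\le i\le j$,

$$h_{i+1}\ge c\min\big\{h_i,\ H^{2/(1+\nu)},\ H^{1/2}h_i^{1/(1+\nu)}\big\}.$$

Applying this at most $M$ times, we get $\delta_k=h_{j+1}\ge cH^{e'}$. Since $\delta_k\le v^{1-\kappa}H$, it follows that $H\le Cv^{(1-\kappa)/(e'-1)}$. By (12),

$$\delta_k\le Cv^{(1-\kappa)e'/(e'-1)}\le C\rho^e.$$

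Now (11) and $\gamma p_j\le\delta_k$ give $q_j\le C\rho$. Finally, (17) with $i=j$ gives $H\le C\rho$. □

**Lemma 3.4.** *In case (a) there are no exceptional indices when $v$ is small.*

**Proof.** Suppose that $k$ is exceptional. Since $h_j=o(H)$, some step $i$ with $k<i<j$ increases $f$ by at least $H/(2M)$. By (10) and (16), $H\le C(v^{-(1+\kappa)/2}H)^{1+\nu}$, that is, $H\ge cv^{(1+\kappa)e}$. But $\nu\ge1/\sqrt5$ means $e(e-1)\le1$, so (15) gives $H\le Cv^{(1+3\kappa)e}$. These two bounds are incompatible for small $v$. □

In the other two cases exceptional indices may exist. We show that each one moves the iterates away from some part of the boundary, and that (14) limits how often they can return.

**Lemma 3.5.** *In case (b) the exceptional indices contribute at most $Cv^\kappa(1+S)$ to $S$.*

**Proof.** Write $\Omega=\{x\mid\xi_l(x)\ge0,\ l=1,\dots,N\}$, where the $\xi_l$ are affine with unit gradients. Define

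$$r=\rho^{1/(1+\nu)},\qquad G=\rho/r\ge\sqrt\rho,\qquad \theta_i=\sum_{l=1}^N\Big|\log\frac{\xi_l(x_{i+1})+r}{\xi_l(x_i)+r}\Big|.$$

We claim that every exceptional $k$ satisfies

$$H_k\le C\rho\sum_{i=k}^{k+M-1}\theta_i. \tag{18}$$

Take $j$ and $H$ from Lemma 3.3, and let $k<i<j$. Let $y$ be the point at distance $r$ from $x_{i+1}$ in the direction $g_i-g_{i+1}$. Bounding $f(y)$ from below by convexity at $x_i$, and from above by (8) at $x_{i+1}$, gives

$$r\|g_{i+1}-g_i\|\le f_{i+1}-f_i+p_i+Lr^{1+\nu}\le C\rho.$$

Hence $\|g_i-g_j\|\le CG$.

Let $\bar x=x_j+\bar d_j$. By the optimality conditions of the $j$-th subproblem and (6), there are $\mu_l\ge0$ with $\mu_l\xi_l(\bar x)=0$ and

$$g_j=\sum_l\mu_l\nabla\xi_l-\frac{\bar d_j}{\lambda_j},\qquad \sum_l\mu_l\xi_l(x_j)+\frac{\|\bar d_j\|^2}{2\lambda_j}=-Q_j(\bar d_j)\le C\rho. \tag{19}$$

In particular, $\|\bar x-x_i\|\le C\sqrt\rho\le CG$.

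We separate the large multipliers from the small ones. Let $R>1$ be a constant to be fixed. For some $K\in\{1,R,\dots,R^N\}$, no $\mu_l$ lies in $(KG,RKG]$. Put $J=\{l\mid\mu_l>RKG\}$ and $\Phi=\sum_{l\in J}\mu_l\xi_l$. Then $\|g_i-\nabla\Phi\|\le CKG$.

Now let $y=x_i+d_i$, and let $y'$ be its projection onto the face $\{x\in\Omega\mid\xi_l(x)=0,\ l\in J\}$, which contains $\bar x$. By Hoffman's bound [9], the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints. There are finitely many faces, so
$$\|y-y'\|\le C\sum_{l\in J}\xi_l(y)\le \frac{C\,\Phi(y)}{RKG}.$$
Also $\|y'-\bar x\|\le\|y-\bar x\|$, whence
$$\|y'-x_i\|^2-\|y-x_i\|^2\le2\|\bar x-x_i\|\,\|y-y'\|.$$
Consequently,

$$Q_i(y'-x_i)\le Q_i(d_i)-\Phi(y)+CKG\|y-y'\|\le-(1-C/R)\,\Phi(y),$$

where $C$ does not depend on $R$. Fix $R\ge2C$. Then (6) gives $\Phi(y)\le2q_i/\eta$. Since $\Phi$ is affine and $\Phi(x_i)\ge0$,

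$$\Phi(x_{i+1})-\Phi(x_i)\le2p_i/\eta. \tag{20}$$

For $l\notin J$, (19) gives $\mu_l(\xi_l(x_j)+r)\le C\rho$. Using $1-1/x\le\log x$, we get for $k<b<j$

$$\mu_l\big(\xi_l(x_j)-\xi_l(x_b)\big)\le C\rho\sum_{i=b}^{j-1}\theta_i. \tag{21}$$

Let $A=4M/(\gamma\eta)$, and choose $b$ to maximize $A^ih_i$ over $k<i\le j$. Then $h_b\ge A^{-M}H$, so $b<j$ by (15). Also $h_i\le h_b/A$ for $b<i\le j$. By (16) and (20), $\Phi(x_j)-\Phi(x_b)\le h_b/2$. Combining this with (16), (19) and (21),

$$h_b-h_j\le g_j^T(x_j-x_b)\le\frac{h_b}{2}+C\rho\sum_{i=b}^{j-1}\theta_i+o(H).$$

This proves (18).

It remains to add up the $\theta_i$. On $\Omega_0$, the function $\log(\xi_l+r)$ takes values in an interval of length $C\log(1/v)$. Its decrease in step $i$ is at most $\|s_i\|/r$. The decrease is also at most $C\alpha_i\log(1/v)$. This is clear if $\alpha_i>1/2$, and otherwise it follows from $\xi_l(x_{i+1})\ge(1-\alpha_i)\xi_l(x_i)$. By (10), $\alpha_i\|s_i\|^2\le Ct_i^2p_i$, so

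$$\min\Big\{\alpha_i,\frac{\|s_i\|}{r}\Big\}\le\Big(\frac{\alpha_i\|s_i\|^2}{r^2}\Big)^{1/3}\le C\frac{((vt_i)^2p_i)^{1/3}}{(rv)^{2/3}}\le C\frac{vt_i+p_i}{(rv)^{2/3}}.$$

The total variation of a sequence is its net change plus twice the sum of its decreases. Hence, by (14),

$$\rho\sum_{i\in I}\theta_i\le C\rho\,(rv)^{-2/3}\log(1/v)\,(1+S).$$

The exponent of $v$ in $\rho(rv)^{-2/3}$ is

$$\frac23\Big((1+3\kappa)\frac{\nu(1+3\nu)}{1-\nu^2}-1\Big).$$

It is at least $2\kappa$, because $4\nu^2+\nu\ge1$. The lemma follows from (18). □

**Lemma 3.6.** *In case (c) the exceptional indices contribute at most $Cv^\kappa(1+S)$ to $S$.*

**Proof.** We measure closeness to the boundary by the regions introduced by Macbeath [11]. With $\mathbb B$ the closed unit ball, let

$$K_i=\{u\mid x_i+u\text{ and }x_i-u\text{ belong to }\Omega_0+\rho\mathbb B\}.$$

This is a symmetric convex body with $\rho\mathbb B\subset K_i\subset C\mathbb B$. Let $\|\cdot\|_i$ be the norm with unit ball $K_i$. Define $\theta_i=\min\{1,\|s_i\|_i\}$ if $\alpha_i\le1/4$, and $\theta_i=1$ otherwise.

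Suppose that $\alpha_i\le1/4$. For $u\in K_i$ and $|\tau|\le1$,

$$x_{i+1}+(1-2\alpha_i)u+\tau s_i=(1-2\alpha_i)(x_i+u)+2\alpha_i\Big(x_i+\frac{1+\tau}{2}d_i\Big)\in\Omega_0+\rho\mathbb B.$$

Therefore

$$K_{i+1}\supset(1-2\alpha_i)K_i+[-s_i,s_i]. \tag{22}$$

The chords of $(1-2\alpha_i)K_i$ parallel to $s_i$ have length at most $2\|s_i\|/\|s_i\|_i$, and adding the segment lengthens each of them by $2\|s_i\|$. Thus
$$\operatorname{vol}K_{i+1}\ge(1+\theta_i)(1-2\alpha_i)^n\operatorname{vol}K_i.$$
Since $|\log\operatorname{vol}K_i|\le C\log(1/v)$, we have for every value of $\alpha_i$

$$\log\operatorname{vol}K_{i+1}-\log\operatorname{vol}K_i\ge\theta_i/2-C\alpha_i\log(1/v).$$

In case (c), $\alpha_i\le Ct_i$. Adding over $I$ and using (14), we obtain

$$\rho\sum_{i\in I}\theta_i\le C(\rho/v)\log(1/v)(1+S)\le Cv^\kappa(1+S).$$

It is now enough to prove (18) for these $\theta_i$. Let $k$ be exceptional, with $j$ and $H=h_b$ as in Lemma 3.3. If some $\theta_i$ in (18) equals one, (18) follows from (15). Otherwise (22) gives $K_{i+1}\supset K_i/2$ throughout the block, so $\|x_j-x_b\|_j\le2^M\sum_{i=b}^{j-1}\theta_i$.

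If $u\in K_j$, the point $x_j-u$ is within $\rho$ of $\Omega$. So (9) and (15) give $g_j^Tu\le C\rho+C\sqrt\rho\|u\|$. By homogeneity and (16),

$$H-h_j\le g_j^T(x_j-x_b)\le C\rho\|x_j-x_b\|_j+o(H),$$

which implies (18). □

**Proof of Theorem 3.1.** By Lemmas 3.2 and 3.4–3.6, $S\le Cv^\kappa(1+S)$. Hence $S\le2Cv^\kappa$ for small $v$. Adding over the levels $v=2^{-l}$ gives $\sum_kH_k<\infty$, and so $\sum_kp_k<\infty$.

Let $x_*$ be a limit point, which solves (1) by Theorem 2.1. By (7), the quantity
$$\|x_k-x_*\|^2+\frac{2\lambda_{\max}}{\eta}\sum_{i\ge k}p_i$$
is nonincreasing. It tends to zero along a subsequence, so $x_k\to x_*$. □

**Remark.** Case (c) can be enforced in ISPG by accepting a Dykstra iterate only if, besides (5), it satisfies $\alpha_{\max}\ge1/2$. Then $\omega_k\ge\beta/2$. The inner loop still terminates: at an interior nonstationary point, $\min\{1,\alpha_{\max}\}\to1$ and (5) holds for all large $\ell$ [3, Section 3].

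## 4 Runs that do not converge

In this section $0<\nu<1$, $\gamma\le1/5$ and $\sigma_1\le1/3$. With $e$ and $\Psi$ as before, define the increasing sequence

$$e_j=\Psi^j(1)=e-(e-1)(1+\nu)^{-j},\qquad j\ge0.$$

**Theorem 4.1.** *Let $\beta\in[3/4,1)$, $\eta'\in(0,1)$ and $M\ge4$, and assume that*

$$e_1+e_{M-2}>3. \tag{23}$$

*There are a polyhedron $\Omega\subset\mathbb R^{M+2}$, a convex function of exponent $\nu$ with bounded level sets on $\Omega$, and a run with certified directions and interior iterates that does not converge. If $\nu<\nu_*$, then (23) holds for all large $M$.*

**Theorem 4.2.** *Let $\eta<1$ and $M\ge4$. For every $\nu<1$ there are a polyhedron $\Omega\subset\mathbb R^{M+2}$, a convex function of exponent $\nu$ with bounded level sets on $\Omega$, and a run with directions satisfying (2) and interior iterates that does not converge.*

The experiments in [3] use $M=10$, $\beta=0.85$, $\gamma=10^{-4}$ and $\sigma_1=0.1$. For $\nu=0.37$ we have $e_1+e_8=3.012\ldots$. With those parameters there is therefore a problem on which every SPG run converges, by Theorem 3.1(c), while some certified run does not.

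### 4.1 The problem

Put $m=M-2$ and $\bar\beta=1-\beta\le1/4$. Let $\varepsilon\in(0,1/4]$ be a small constant, depending only on $m$, $\eta'$ and $\lambda_{\min}$. Choose

$$B=\frac{1-\varepsilon}{\bar\beta}-1\ge2,\qquad \nu<\nu'<\frac{1+\nu}{2},\qquad 1<\chi<1+e_m-e_1,\qquad P\ge2.$$

The numbers $\chi$ and $P$ will be specified in Section 4.3. The variables are $x=(y_0,\dots,y_m,u,z,w)$, and

$$\Omega=\{x\mid y\ge0,\ u\ge0,\ |w|\le1\}.$$

With $\varphi(t)=\max\{t,0\}^{1+\nu}$, define

$$F(y,u)=\varphi(y_0)+2\varphi(u-y_0)+|u|^{1+\nu'}+\sum_{j=1}^m\varphi\Big(\frac{y_j-y_{j-1}}{B}\Big),$$

$$f(x)=F(y,u)+\frac{|z|^{P+1}}{P+1}.$$

The function $f$ is convex on $\mathbb R^{M+2}$, has exponent $\nu$, and has bounded level sets on $\Omega$. It does not depend on $w$. The solutions form the segment $y=0$, $u=z=0$, $|w|\le1$.

We use two elementary facts. The first describes certificates. Write $\lambda=\lambda_k$, and let the subscript $i$ range over the components $y_0,\dots,y_m,u$ of the current point $x$ and of its gradient $g$. If

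$$\hat d_z=-\lambda g_z\qquad\text{and}\qquad\hat d_i\ge-\lambda g_i\ \text{ for all } i, \tag{24}$$

then $(\hat d,a)$ is a certificate for

$$-a=\frac{\|\hat d\|^2}{2\lambda}+\sum_i\Big(g_i+\frac{\hat d_i}{\lambda}\Big)x_i+\frac{2|\hat d_w|}{\lambda}. \tag{25}$$

Indeed,
$$Q_k(d)-\frac{\|d-\hat d\|^2}{2\lambda}=\Big(g+\frac{\hat d}{\lambda}\Big)^Td-\frac{\|\hat d\|^2}{2\lambda},$$
and a feasible $d$ has $d_i\ge-x_i$ and $|d_w|\le2$. We always take $\hat d_z$ and $a$ as in (24)–(25).

The second fact concerns the line search. The intervals $[\sigma_1^l,\sigma_2^l]$ overlap for large $l$, so every small positive number is a product of factors in $[\sigma_1,\sigma_2]$. Therefore Step 2 of Algorithm 2.1 can return any sufficiently small $\alpha$ that satisfies (3), provided that (3) fails on $[\alpha/\sigma_1,1]$.

### 4.2 One cycle

The run consists of cycles of $M$ iterations. In each cycle, $F$ first loses a fixed fraction of its value, and then $f$ climbs back almost to $V_k$. Given $E>0$, put

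$$Y=(E/2)^{1/(1+\nu)},\qquad \Delta_j=E^{e_j-1/2},\qquad T=E^{e_1-1}.$$

The symbols $o$, $O$, $\asymp$ and $\gg$ now refer to $E\to0$, uniformly in $z$, $w$ and the $\lambda_k$. We have $\Delta_j^{1+\nu}=E^{e_{j-1}}$ and, since $e_j<e$,

$$\Delta_m^\nu\gg\sqrt E\gg Y\asymp\Delta_1\gg\Delta_2\gg\dots\gg\Delta_m,\qquad Y^{\nu'}\gg\sqrt E,\qquad Y^{1+\nu'}=o(E). \tag{26}$$

An iterate $x_k$ is a *peak* if $f_k=V_k$ and, with $E=F(y,u)$,

$$\begin{gathered}y_0=(1+o(1))Y,\qquad u=(2\bar\beta+o(1))Y,\qquad y_1-y_0=(B+o(1))Y,\\ y_j-y_{j-1}\asymp\Delta_j\quad(2\le j\le m),\qquad z>0,\qquad z^{2P}\le E^\chi.\end{gathered} \tag{27}$$

**Lemma 4.1.** *Let $x_k$ be a peak with $E$ small and $|w|\le3/4$. The run can be continued for $M$ iterations, with certified directions and interior iterates, so that $x_{k+M}$ is a peak. Its coordinates $z',w'$ satisfy $z-z'\asymp Tz^P$, and $w'-w$ can be prescribed arbitrarily in $[-cE,cE]$. The estimates (27) at the new peak do not depend on the constants in those at the old one.*

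**Proof.** The reference value in (3) is $V=f_k$ during all $M$ iterations. An iteration replaces $z$ by $z-\alpha\omega\lambda z^P$. Since $z^{2P}\le E^\chi$, the variable $z$ contributes $o(E)$ to $Q$, $a$ and $q$, and $o(\alpha E)$ to the change in $f$.

*First iteration.* At the peak $u<y_0$, so the term $\varphi(u-y_0)$ vanishes. By (27),

$$\partial_{y_0}F=(1-1/B+o(1))\varphi'(Y),\qquad\partial_{y_j}F\asymp\Delta_j^\nu\quad(j\ge1),\qquad\partial_uF\asymp Y^{\nu'}.$$

By (26), all these derivatives are $\gg\sqrt E$. Let $\Lambda=\varepsilon\sqrt E/\|y\|\asymp1/T$, and take

$$\hat d_y=-\Lambda y,\qquad\hat d_u=\Lambda(2\bar\beta Y-u)/\beta=o(\sqrt E),\qquad\hat d_w=0.$$

Then (24) holds and $\alpha_{\max}=1/\Lambda$. By Euler's identity, $y^T\nabla_yF=(1+\nu)E+o(E)$. Therefore

$$-Q_k(\hat d/\Lambda)=(1+\nu)E+o(E),\qquad -a=\Big(1+\nu+\frac{\varepsilon^2}{2\lambda}\Big)E+o(E). \tag{28}$$

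So (5) holds if $\varepsilon$ is small, and $\omega=\beta/\Lambda\asymp T$.

The unit step sends $y$ to $\bar\beta y$ and $u$ to $2\bar\beta Y$. At the new point $F=2\bar\beta^{1+\nu}E+o(E)\le E/2$. Since $q\le2E$ and $\gamma\le1/5$, the unit step is accepted.

*Second iteration.* Now $y_0$, $u-y_0$ and $(y_1-y_0)/B$ all equal $(\bar\beta+o(1))Y$, and $y_j=(1-\varepsilon+o(1))Y$ for $j\ge1$. Hence

$$D:=-\partial_{y_0}F=(1+1/B+o(1))\varphi'(\bar\beta Y)\asymp Y^\nu.$$

The other partial derivatives of $F$ are positive and $O(D)$, and $\sum_{j\ge1}\partial_{y_j}F\le D$. Put $\alpha=(Y-y_0)/(\lambda D)\asymp T^2$, and take

$$\hat d_{y_j}=(Y-y_j)/\alpha\quad(0\le j\le m),\qquad\hat d_u=0,\qquad|\hat d_w|\le\varepsilon\lambda^2D^2.$$

Then $\hat d_{y_0}=\lambda D$ and $0<\hat d_{y_j}\le2\varepsilon\lambda D$ for $j\ge1$. So (24) holds, $\alpha_{\max}\ge1/\beta$ and $\omega=1$. The sum in (25) is $O(DY)=o(D^2)$. Therefore

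$$-Q(\hat d)\ge\big(\tfrac12-2\varepsilon-2m\varepsilon^2-o(1)\big)\lambda D^2,\qquad -a\le\big(\tfrac12+2\varepsilon+2m\varepsilon^2+o(1)\big)\lambda D^2,$$

and (5) holds if $\varepsilon$ is small.

The step $\alpha$ leads to

$$y_0=\dots=y_m=Y,\qquad u=2\bar\beta Y, \tag{29}$$

where $F=E/2+o(E)$. As $\alpha q\le(1+o(1))D(Y-y_0)\le3E/2$, this step satisfies (3). A trial step in $[\alpha/\sigma_1,1]$ gives $y_0\ge(\bar\beta+3\beta-o(1))Y\ge2.4Y$. Then $F\ge1.2E$ and the trial is rejected. Thus the line search can return $\alpha$.

The change $\alpha\hat d_w$ in $w$ can be any number of modulus at most $\varepsilon\lambda D(Y-y_0)\asymp E$.

*The remaining $m$ iterations.* Number them $j=1,\dots,m$. We show by induction that before iteration $j$:

- $y_0=(1+o(1))Y$, $u=2\bar\beta Y$ and $y_{j-1}=y_j=\dots=y_m$;
- the differences $y_i-y_{i-1}$ with $1\le i<j$ are as in (27);
- $h:=V-f(x)\asymp E^{e_{j-1}}$.

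For $j=1$ this follows from (29), with $h=E/2+o(E)$.

At such a point, $\partial_{y_i}F\gg\sqrt E$ for $i<j$, and $\partial_{y_i}F=0$ for $i\ge j$. Take

$$\hat d_{y_i}=-y_i\quad(i<j),\qquad\hat d_{y_i}=\varepsilon\sqrt E\quad(i\ge j),\qquad\hat d_u=\hat d_w=0.$$

Then (24) holds, $\alpha_{\max}=1$ and $\omega=\beta$. By Euler's identity, $W=y^T\nabla_yF$ satisfies $E/2\le W\le2E$. Both $-Q(\hat d)$ and $-a$ differ from $W$ by at most $m\varepsilon^2E/(2\lambda)+o(E)$. So (5) holds if $\varepsilon$ is small, and $q\asymp E$.

A step $\alpha\in[0,1]$ multiplies $y_0,\dots,y_{j-1}$ by $1-\beta\alpha$, keeps $y_j=\dots=y_m$, and opens the difference $y_j-y_{j-1}$. Thus

$$f(x+\alpha d)+\gamma\alpha q-V=\varphi\Big(\frac{\beta\alpha(\varepsilon\sqrt E+y_{j-1})}{B}\Big)-h+O(\alpha E). \tag{30}$$

The left side is convex in $\alpha$ and negative at zero. For $\alpha=\tau E^{e_j-1}$, the first term on the right is $\asymp\tau^{1+\nu}E^{e_{j-1}}$ and the last is $O(\tau E^{e_j})$. So (30) is negative for a small constant $\tau$ and positive for a large one.

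The steps that satisfy (3) therefore form an interval $[0,\alpha^*]$, with $\alpha^*\asymp E^{e_j-1}$ and equality in (3) at $\alpha^*$. We let the line search return $\alpha^*$. Afterwards,

$$V-f=\gamma\alpha^*q\asymp E^{e_j},\qquad y_j-y_{j-1}\asymp\Delta_j.$$

The coordinate $y_0$ and the earlier differences have changed by a factor $1-o(1)$. For $j=1$, (30) also gives $\varphi((y_1-y_0)/B)=E/2+o(E)$, that is, $y_1-y_0=(B+o(1))Y$. This completes the induction.

*The new peak.* At the last point $V-f\asymp E^{e_m}$, while $V-f\ge cE^{e_{m-1}}$ at the intermediate points. Hence $f_{k+M}=V_{k+M}$.

The products $\alpha\omega$ in the cycle have orders $T$, $T^2$ and $E^{e_j-1}\le T$. So $z-z'\asymp Tz^P$ and $z'>0$. The new value of $F$ is

$$E'=E-E_-+E_+,\qquad E_-\asymp E^{e_m},\qquad E_+\asymp Tz^{2P}.$$

In particular $E'=(1+o(1))E$, and the conditions on $y$ and $u$ in (27) hold for $E'$. If $z^{2P}\le E^\chi/2$, the condition on $z$ clearly persists. Otherwise $E_+\ge cE^{e_1-1+\chi}\gg E^{e_m}$. Then $E'\ge E$ and the condition persists again.

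All the iterates have $y>0$, $u>0$ and $|w|<1$. The estimates for the last $m$ iterations used only (29) and $z^{2P}\le E^\chi$, which proves the last assertion of the lemma. □

### 4.3 The complete runs

For a small $\tilde Y>0$, take $x_0$ with
$$y_0=\tilde Y,\qquad u=2\bar\beta\tilde Y,\qquad y_1-y_0=B\tilde Y,\qquad y_j-y_{j-1}=\tilde Y^{e_{j-1}}\quad(j\ge2),$$
with $w=0$, and with $z>0$ small enough for (27). This point is a peak. At every later peak $E\le f_0$, so Lemma 4.1 applies as long as $|w|\le3/4$.

Let $E_l$ and $z_l$ be the values at the $l$-th peak. By Theorem 2.1, $z_l$ decreases to zero, and therefore

$$\sum_l\frac{z_l-z_{l+1}}{z_l}=\infty. \tag{31}$$

**Proof of Theorem 4.1.** We have $4-2e_1>1$. By (23), we can choose $\chi$ with $4-2e_1<\chi<1+e_m-e_1$. Take $P$ so large that $P-1\ge P(4-2e_1)/\chi$. Then $z_l^{2P}\le E_l^\chi$ implies $z_l^{P-1}\le E_l^{2-e_1}$, and Lemma 4.1 gives

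$$\frac{z_l-z_{l+1}}{z_l}\le CE_l^{e_1-1}z_l^{P-1}\le CE_l.$$

By (31), $\sum_lE_l=\infty$.

Increase $w$ by $cE_l$ in each cycle until it exceeds $1/2$. Then decrease it by $cE_l$ in each cycle until it is below $-1/2$, and repeat. This keeps $|w|\le3/4$ if $f_0$ is small. Each stage ends because the series diverges, so the run does not converge.

Finally, as $M\to\infty$,
$$e_1+e_{M-2}\to1+\frac1{2\nu}+\frac1{1+\nu}.$$
The limit exceeds $3$ exactly when $4\nu^2+\nu<1$. □

**Proof of Theorem 4.2.** Choose $\beta\in[3/4,1)$ and $\eta'<1$ with $\beta\eta'>\eta$. Take any $\chi\in(1,1+e_m-e_1)$, and $P$ with $P-1\ge P/\chi$. Use the cycles of Lemma 4.1 with $\hat d_w=0$, but add to the direction of the first iteration of each cycle the $w$-component

$$\pm\sqrt{2\lambda_{\min}(\beta\eta'-\eta)E_l}.$$

This increases $Q_k(d_k)$ by at most $(\beta\eta'-\eta)E_l$. By (28), $Q_k(\bar d_k)\le-E_l$, so (2) still holds. The change affects neither $f$ nor (3), and Lemma 4.1 allows any values of $\lambda_k$.

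Now $(z_l-z_{l+1})/z_l\le Cz_l^{P-1}\le C\sqrt{E_l}$, so $\sum_l\sqrt{E_l}=\infty$ by (31). Choosing the signs as in the previous proof makes $w$ oscillate forever. □

## 5 Final remarks

On convex problems with a bounded level set, the dual bound in ISPG does more than stop the inner loop. It yields the quasi-Fejér inequality (7), which the model condition (2) does not provide. The pull-back is what costs smoothness. When $\omega_k$ is small, an iteration can move most of the way to the boundary while making almost no progress towards the solution set. The test $\alpha_{\max}\ge1/2$ excludes such iterations. It is not redundant in practice, since values of $\alpha_{\max}$ as low as $0.026$ are reported in [3, Table 3].

For certified directions and arbitrary memory, the critical exponent on polyhedra is exactly $(\sqrt{17}-1)/8$. On general closed convex sets we have only located it between this number and $1/\sqrt5$. Our examples do not decide whether a smaller exponent suffices for Dykstra's own certificates or for a fixed backtracking rule. We have not treated the optimality of $1/3$ in Theorem 3.1(c), nor the case $\nu=1$ under (2) alone.
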